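\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm,algorithmic}
\usepackage[round]{natbib}
\usepackage[hidelinks]{hyperref}

\DeclareMathOperator{\Alt}{Alt}
\DeclareMathOperator*{\argmax}{argmax}
\DeclareMathOperator*{\argmin}{argmin}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\hth}{\hat\theta}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{fact}[theorem]{Fact}
\newtheorem{assumption}{Assumption}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}

\title{A Short Proof of Optimal Top-$k$ Identification\\ from Pairwise Comparisons}
\author{Claude}
\date{Autonomous unpublished manuscript}

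\begin{document}
\maketitle

\begin{abstract}
A learner wants to find the best $k$ of $n$ items from noisy comparisons of adaptively chosen pairs, and may err with probability at most $\delta$. For latent-utility models, Goldberger and Rudi gave a primal--dual algorithm whose expected number of comparisons attains the information-theoretic lower bound as $\delta\to0$. We give a short proof of their theorem, for the same algorithm and all of its parameter values, including their bound on the second-order term. The proof rests on two observations. First, the optimality condition of the constrained maximum likelihood estimate lets the martingale behind the stopping rule control all of the observation noise. Second, the sampled payoffs of the primal and dual players cancel exactly, so one potential function handles both. Separate concentration bounds for the estimate and for the test statistic, the duality-gap analysis, and the burn-in period are then unnecessary.
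\end{abstract}

\section{Introduction}
Shortlists are often drawn up from head-to-head judgments. Suppose a team has fifty speech synthesizers and wants to keep five. Its listeners can say which of two recordings they prefer, and each answer has a price. The team would like to choose every pair in light of the earlier answers, and to quit as soon as it can name the best five with error probability at most $\delta$.

When the outcomes are governed by differences of latent utilities $\theta=(\theta_1,\dots,\theta_n)$, any such procedure needs at least $(1-o(1))\log(1/\delta)/\Gamma^*(\theta)$ comparisons on average, where $\Gamma^*(\theta)$ is the value of a max--min allocation problem. \citet[Theorem~6.5]{gr} attain this bound with an algorithm that solves the allocation problem online, as a game between two exponential-weights learners. Three features complicate its analysis. The payoffs are evaluated at a moving estimate of $\theta$, the gradients are sampled, and the actions available to the dual player change with the estimated top-$k$ set.

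\textbf{Contributions.} We prove their theorem, together with $\delta$-correctness and the refined bound of their Proposition~G.1, by a shorter route that invokes none of their lemmas. The savings come from two places.

The first is an inequality that holds on every sample path: the log-likelihood ratio between the constrained maximum likelihood estimate (MLE) and any feasible parameter is at least the accumulated Kullback--Leibler (KL) divergence between them. At the true parameter, it turns the confidence bound already needed for $\delta$-correctness into a bound on the estimation error. At an alternative parameter, it bounds the stopping statistic from below. It thus replaces two separate concentration arguments of the original proof (Lemma~6.1 and Lemmas~D.5--D.6 there).

The second is that the two players receive the same \emph{sampled} payoff. We view them as a single learner on a product set, whose own gain is exactly zero whenever the estimated top-$k$ set is right. One potential function then compares their cumulative scores directly. This replaces the two high-probability regret bounds, their transfer from the estimated game to the true one, and the duality gap (Appendix~C there). We need no minimax theorem, no differentiability of the game, and no uniqueness of KL projections.

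A round with a wrong estimated top-$k$ set costs a bounded amount and has estimation error bounded away from zero. We charge such rounds to the estimation error, so there is no burn-in period. There is also no separate almost-sure analysis, because one tail bound gives both termination and optimality.

\textbf{Organization.} Section~\ref{sec:related} says where the ingredients come from. Sections~\ref{sec:model}--\ref{sec:algorithm} set out the model, the oracle problem and the algorithm. Section~\ref{sec:theory} states the guarantees, and the appendices contain all proofs.

\section{Related Work}\label{sec:related}
\subsection{Top-$k$ Identification from Pairwise Comparisons}
\citet{bengs} survey sequential learning from comparisons, and \citet{ren} give top-$k$ algorithms under stochastic transitivity conditions. The model, algorithm and theorem considered here are due to \citet{gr}, whose proof is the only earlier one we know. From it we keep the reduction to boundary pairs, a Lipschitz bound on the divergence, the Gaussian mixture behind the threshold, and the use of Azuma's inequality for the sampled gradients. A later preprint by the same authors also concerns top-$k$ selection \citep{gr2}. We have not consulted its text, and all comparisons refer to the earlier paper.

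\subsection{Pure Exploration and Oracle-Tracking Methods}
The lower bound comes from \citet{kcg} and \citet{gk}, and the latter introduced cumulative tracking. \citet{menard} and \citet{dkm} learn the optimal allocation with no-regret methods. The outer frame of our argument follows \citet{dkm}: on a good event for each horizon, a chain of inequalities bounds the test statistic, and the failure probabilities are then summed. Using the stopping threshold at risk $t^{-2}$ to define that event is also a known device; see \citet{td}, who bound the stopping time for sampling rules of ``low information regret''. For the sampled-gradient rule studied here, a property of that kind is what has to be proved.

\subsection{Mixture Martingales and Coupled Potentials}
Lower bounds on Gaussian mixtures of generalized linear likelihoods appear in \citet{kn}. For confidence sequences based on the likelihood ratio to an MLE, see \citet{lyj} and \citet{cfkn}. Our pathwise likelihood inequality is a form of the Pythagorean inequality for Bregman projections, and the potential calculation for exponential weights is standard; both can be found in \citet{cbl}.

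Coupling a primal and a dual learner so that first-order terms cancel is an idea of \citet{grk}, which \citet{ky} express through a product of two potentials. In their setting the cancellation holds in expectation. For the algorithm of \citet{gr} it holds for every value of the random draw. What is new here is the observation that these known tools apply to that algorithm and remove most of its analysis.

\section{Model and Lower Bound}\label{sec:model}
\subsection{Pairwise Comparison Model}
Fix integers $1\le k<n$ and a radius $R>0$. Utilities lie in the compact convex set
\[
\Theta:=\Big\{\vartheta\in\R^n:\ \textstyle\sum_i\vartheta_i=0,\ \|\vartheta\|_\infty\le R\Big\}.
\]
Let $\cP$ be the set of the $K:=\binom n2$ pairs $a=(i,j)$ with $i<j$, and let $\Delta_\cP$ be the probability simplex on $\cP$. Write $x_a:=e_i-e_j$ and $\eta_a(\vartheta):=x_a^\top\vartheta=\vartheta_i-\vartheta_j$. For each $\eta\in\R$, let $y\mapsto\exp\{\eta T(y)-A(\eta)\}$ be a probability density with respect to a fixed measure. In round $t$ the learner picks a pair $a_t$. Given the past, the outcome $Y_t$ has this density with $\eta=\eta_{a_t}(\theta)$, where $\theta\in\Theta$ is unknown.

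\begin{assumption}\label{ass}
$A\in C^2(\R)$ and $0<A''\le\bar\sigma^2<\infty$ on $\R$.
\end{assumption}

This covers Bradley--Terry and Gaussian comparisons, and is in force throughout. \citet{gr} also assume sub-Gaussian outcomes and that $\theta$ is interior to $\Theta$. We do not use either condition.

Let $N_a(t)$ count the comparisons of pair $a$ in the first $t$ rounds. The log-likelihood is defined on all of $\R^n$ by
\[
\ell_t(\vartheta):=\sum_{s=1}^t\big[\eta_{a_s}(\vartheta)T(Y_s)-A(\eta_{a_s}(\vartheta))\big].
\]

\subsection{Fixed-Confidence Top-$k$ Identification}
Let $\Theta^{\rm gap}$ consist of the $\theta\in\Theta$ whose $k$-th largest coordinate exceeds the next by some $\Delta_k(\theta)>0$. For such $\theta$, let $S^*(\theta)$ index the $k$ largest coordinates. A strategy chooses pairs using past observations and internal randomness, halts at a stopping time $\tau$, and reports a $k$-set $\hat S_\tau$.

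\begin{definition}
A strategy is \emph{$\delta$-correct} if, under each $\theta\in\Theta^{\rm gap}$, it halts almost surely and $\Prob_\theta(\hat S_\tau\ne S^*(\theta))\le\delta$.
\end{definition}

\subsection{Information-Theoretic Lower Bound}
With $\eta=\eta_a(\vartheta)$ and $\eta'=\eta_a(\vartheta')$, the KL divergence for one comparison of pair $a$ is
\begin{equation}\label{eq:kl}
d_a(\vartheta,\vartheta')=A(\eta')-A(\eta)-A'(\eta)(\eta'-\eta).
\end{equation}
For any nonnegative vector $w$, whether of proportions or of counts, set $D_w(\vartheta\|\vartheta'):=\sum_aw_ad_a(\vartheta,\vartheta')$. For a $k$-set $S$ and for $\theta\in\Theta^{\rm gap}$, define
\begin{align*}
\Alt(S)&:=\{\vartheta\in\Theta:\ \vartheta_j\ge\vartheta_i\text{ for some }i\in S,\ j\notin S\},\\
\Gamma^*(\theta)&:=\sup_{w\in\Delta_\cP}\ \inf_{\vartheta\in\Alt(S^*(\theta))}D_w(\theta\|\vartheta).
\end{align*}

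\begin{theorem}[\citealp{kcg,gk}]\label{thm:lower}
If $\tau_\delta$ is the stopping time of a $\delta$-correct strategy for each $\delta$, then for all $\theta\in\Theta^{\rm gap}$,
\[
\liminf_{\delta\to0}\frac{\E_\theta[\tau_\delta]}{\log(1/\delta)}\ge\frac1{\Gamma^*(\theta)}.
\]
\end{theorem}
Appendix~\ref{app:prelim} recalls the argument and checks that it covers alternatives with ties.

\section{Structure of the Oracle Problem}\label{sec:oracle}
The \emph{boundary} $B(S)$ of a $k$-set $S$ consists of the $m:=k(n-k)$ pairs with exactly one item in $S$. If $b\in B(S)$ joins $i\in S$ to $j\notin S$, put $\Theta_b(S):=\{\vartheta\in\Theta:\vartheta_j\ge\vartheta_i\}$. These sets are nonempty and compact, and their union is $\Alt(S)$. Beyond this, we need only the following elementary facts. Let $\kappa:=\min_{|\eta|\le2R}A''(\eta)>0$, $D_{\max}:=8R^2\bar\sigma^2$ and $L:=4R\bar\sigma^2$.

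\begin{lemma}\label{lem:basic}
\textup{(a)} For all $a\in\cP$ and $\vartheta,\vartheta',\xi\in\Theta$,
\[
\tfrac\kappa2\,\eta_a(\vartheta-\vartheta')^2\le d_a(\vartheta,\vartheta')\le D_{\max},
\qquad
|d_a(\vartheta,\xi)-d_a(\vartheta',\xi)|\le L\,|\eta_a(\vartheta-\vartheta')|.
\]
\textup{(b)} For $\theta\in\Theta^{\rm gap}$, the supremum defining $\Gamma^*(\theta)$ is positive and is attained at some $w^*\in\Delta_\cP$.
\end{lemma}

\section{Algorithm}\label{sec:algorithm}
Algorithm~\ref{alg} restates Algorithm~1 of \citet{gr}. Ties may be broken by any measurable rule.

\subsection{Estimate and Stopping Rule}
Let $\hth_t\in\argmax_{\vartheta\in\Theta}\ell_t(\vartheta)$, let $\hat S_t$ index $k$ largest coordinates of $\hth_t$, and let $\hat B_t:=B(\hat S_t)$. With $\mathcal L_t:=\sum_{s\le t}x_{a_s}x_{a_s}^\top$ and a parameter $\lambda>0$, define
\begin{align*}
Z(t)&:=\ell_t(\hth_t)-\max_{\vartheta\in\Alt(\hat S_t)}\ell_t(\vartheta),\\
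\beta(t,\delta)&:=\log\frac1\delta+\frac\lambda2\|\hth_t\|_2^2+\frac12\log\det\Big(I_n+\frac{\bar\sigma^2}{\lambda}\mathcal L_t\Big).
\end{align*}
Since $\Alt(\hat S_t)=\bigcup_{b\in\hat B_t}\Theta_b(\hat S_t)$, the statistic $Z(t)$ is the minimum of their boundary-pair statistics. The stopping time is $\tau_\delta:=\inf\{t\ge1:Z(t)\ge\beta(t,\delta)\}$. The eigenvalues of $\mathcal L_t$ lie in $[0,2t]$, so
\begin{equation}\label{eq:beta}
\beta(t,\delta)\le\log(1/\delta)+\tfrac12\lambda nR^2+\tfrac n2\log(1+2\bar\sigma^2t/\lambda).
\end{equation}

\subsection{Stochastic Gradients}
The primal player holds weights $w_t$ on $\cP$, and the dual player holds weights $q_t$ on $\hat B_t$. For $b\in\hat B_t$, let
\[
\xi_{t,b}\in\argmin_{\vartheta\in\Theta_b(\hat S_t)}D_{w_t}(\hth_t\|\vartheta).
\]
The algorithm computes this point only for one uniformly drawn pair $I_t\in\hat B_t$. For $a,b\in\cP$ it then sets
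\begin{equation}\label{eq:grad}
g^{(w)}_{t,a}:=m\,q_{t,I_t}\,d_a(\hth_t,\xi_{t,I_t}),
\qquad
g^{(q)}_{t,b}:=m\,\mathbf 1\{b=I_t\}\,D_{w_t}(\hth_t\|\xi_{t,I_t}).
\end{equation}
All of these numbers lie in $[0,G]$, where $G:=mD_{\max}$. Whatever the value of $I_t$, the two players receive the same payoff:
\begin{equation}\label{eq:cancel}
\sum_{a\in\cP}w_{t,a}\,g^{(w)}_{t,a}=m\,q_{t,I_t}D_{w_t}(\hth_t\|\xi_{t,I_t})=\sum_{b\in\hat B_t}q_{t,b}\,g^{(q)}_{t,b}.
\end{equation}

\begin{algorithm}[ht]
\caption{The oracle-tracking algorithm of \citet{gr}}\label{alg}
\begin{algorithmic}[1]
\REQUIRE $\delta,\alpha,\gamma\in(0,1)$ and $\lambda>0$; write $\mu_t:=t^{-\alpha}$
\STATE Start from $\Psi^{(w)}_0=\Psi^{(q)}_0=P(0)=N(0)=0\in\R^\cP$
\FOR{$t=1,2,\dots$}
\STATE Let $w_t$ be the distribution on $\cP$ with $w_{t,a}\propto\exp(\mu_t\Psi^{(w)}_{t-1,a})$
\STATE Set $P_a(t)=P_a(t-1)+(1-t^{-\gamma})w_{t,a}+t^{-\gamma}/K$ for each $a\in\cP$
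\STATE Compare $a_t\in\argmax_a\{P_a(t)-N_a(t-1)\}$, observe $Y_t$, and form $N(t),\hth_t,\hat S_t,\hat B_t$
\STATE If $Z(t)\ge\beta(t,\delta)$, halt and report $\hat S_t$
\STATE Let $q_t$ be the distribution on $\hat B_t$ with $q_{t,b}\propto\exp(-\mu_t\Psi^{(q)}_{t-1,b})$
\STATE Draw $I_t$ uniformly from $\hat B_t$ and form the gradients \eqref{eq:grad}
\STATE Set $\Psi^{(w)}_t=\Psi^{(w)}_{t-1}+g^{(w)}_t$ and $\Psi^{(q)}_t=\Psi^{(q)}_{t-1}+g^{(q)}_t$
\ENDFOR
\end{algorithmic}
\end{algorithm}

\section{Theoretical Guarantees of Algorithm~\ref{alg}}\label{sec:theory}
The risk $\delta$ affects only the decision to halt, so we let sampling continue forever and read off every $\tau_\delta$ from one run. Let $\cF_t:=\sigma(Y_1,\dots,Y_t,I_1,\dots,I_{t-1})$ be the history just before $I_t$ is drawn.

Fix $\theta\in\Theta^{\rm gap}$, and abbreviate $S:=S^*(\theta)$, $B:=B(S)$, $\Delta_k:=\Delta_k(\theta)$ and $\Gamma^*:=\Gamma^*(\theta)$. Constants, including those in $O(\cdot)$, are deterministic and depend only on $\theta,n,k,R,A,\bar\sigma,\alpha,\gamma,\lambda$. Put
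\[
\rho:=\min\Big\{\alpha,\,1-\alpha,\,\gamma,\,\frac{1-\gamma}2\Big\},\qquad
r(t):=t^{1-\rho}\sqrt{\log t},\qquad
\varepsilon_t:=\max_{a\in\cP}|\eta_a(\hth_t-\theta)|.
\]
Then $r(t)=o(t)$ and $\varepsilon_t\le4R$. If $\hat S_t\ne S$, take $i\in S\setminus\hat S_t$ and $j\in\hat S_t\setminus S$. They satisfy $\theta_i-\theta_j\ge\Delta_k$ and $\hth_{t,i}\le\hth_{t,j}$, so
\begin{equation}\label{eq:wrong}
\hat S_t\ne S\quad\Longrightarrow\quad\varepsilon_t\ge\Delta_k\ \text{ and }\ \theta\in\Alt(\hat S_t).
\end{equation}

The first lemma contains everything the upper bound needs about the observation noise.

\begin{lemma}[Likelihood bounds]\label{lem:lik}
\textup{(a)} On every sample path, for all $t\ge1$ and $\vartheta\in\Theta$,
\[
D_{N(t)}(\hth_t\|\vartheta)\le\ell_t(\hth_t)-\ell_t(\vartheta).
\]
\textup{(b)} For each $\delta\in(0,1)$, with probability at least $1-\delta$,
\[
\ell_t(\hth_t)-\ell_t(\theta)<\beta(t,\delta)\quad\text{for all }t\ge1.
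\]
\end{lemma}

Joining the two parts at $\vartheta=\theta$ controls the estimation error in all rounds at once.

\begin{corollary}\label{cor:est}
For each $t\ge2$, with probability at least $1-t^{-2}$, we have $t\varepsilon_t+\sum_{s\le t}\varepsilon_s=O(r(t))$.
\end{corollary}

Next, the identity \eqref{eq:cancel} keeps every primal score from running far ahead of the dual score of any true boundary pair.

\begin{lemma}[Coupled scores]\label{lem:couple}
On every sample path, for all $t\ge1$, $a\in\cP$ and $b\in B$,
\[
\Psi^{(w)}_{t,a}-\Psi^{(q)}_{t,b}\le t^\alpha\log(Km)+\frac{G^2t^{1-\alpha}}{2(1-\alpha)}+\frac G{\Delta_k}\sum_{s\le t}\varepsilon_s.
\]
\end{lemma}

Up to estimation and sampling errors, the $w^*$-average of the primal scores grows at rate at least $\Gamma^*$. Up to the same errors, the dual score of $b$ is at most the information gathered against any point of $\Theta_b(S)$. Lemma~\ref{lem:couple} therefore forces that information to grow at rate $\Gamma^*$, and Lemma~\ref{lem:lik}(a) passes the growth on to $Z(t)$.

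\begin{proposition}[Growth of the statistic]\label{prop:growth}
There is a constant $C$ such that for all $t\ge2$,
\[
\Prob_\theta\big(Z(t)<t\Gamma^*-Cr(t)\big)\le(m+1)t^{-2}.
\]
\end{proposition}

Summing this tail bound gives the main result.

\begin{theorem}[Correctness and asymptotic optimality; \citealp{gr}]\label{thm:main}
Let $\alpha,\gamma\in(0,1)$ and $\lambda>0$. Algorithm~\ref{alg} is $\delta$-correct for every $\delta\in(0,1)$, and for every $\theta\in\Theta^{\rm gap}$,
\[
\lim_{\delta\to0}\frac{\E_\theta[\tau_\delta]}{\log(1/\delta)}=\frac1{\Gamma^*(\theta)}.
\]
More precisely, as $\delta\to0$,
\begin{equation}\label{eq:rate}
\E_\theta[\tau_\delta]\le\frac{\log(1/\delta)}{\Gamma^*(\theta)}+O\Big((\log(1/\delta))^{1-\rho}\sqrt{\log\log(1/\delta)}\Big).
\end{equation}
\end{theorem}

\section{Conclusions}
The optimality of Algorithm~\ref{alg} follows from one mixture martingale for the outcomes, one potential for the two learners, and one bounded martingale per boundary pair for the random draws. The argument makes little use of pairwise structure, so it may shorten the analysis of other identification problems with a convex parameter set. It does not improve the algorithm. In particular, the question of a tighter threshold at moderate $\delta$, raised by \citet{gr}, is not addressed.

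\appendix

\section{Proofs for Sections~\ref{sec:model} and~\ref{sec:oracle}}\label{app:prelim}
\subsection{Proof of Theorem~\ref{thm:lower}}
\begin{proof}
Write $\tau=\tau_\delta$ and $S=S^*(\theta)$. We may assume that $\delta<1/2$ and $\E_\theta[\tau]<\infty$. Let $\vartheta\in\Theta^{\rm gap}$ have $S^*(\vartheta)\ne S$. Internal randomness cancels from likelihood ratios, so by Wald's identity the KL divergence between the laws of the stopped history under $\theta$ and $\vartheta$ is $\sum_a\E_\theta[N_a(\tau)]\,d_a(\theta,\vartheta)$. The event $\{\hat S_\tau=S\}$ has probability at least $1-\delta$ under $\theta$ and at most $\delta$ under $\vartheta$. As in \citet[Lemma~1]{kcg}, data processing gives
\begin{equation}\label{eq:com}
\sum_a\E_\theta[N_a(\tau)]\,d_a(\theta,\vartheta)\ge(1-2\delta)\log\frac{1-\delta}\delta.
\end{equation}
Now let $\vartheta\in\Alt(S)$ be arbitrary, with $\vartheta_j\ge\vartheta_i$, $i\in S$ and $j\notin S$. Choose $z\in\Theta$ with distinct coordinates and $z_j>z_i$. For all but finitely many $u\in(0,1)$, the point $(1-u)\vartheta+uz$ has distinct coordinates and ranks $j$ above $i$, so it satisfies \eqref{eq:com}. Letting $u\to0$ extends \eqref{eq:com} to $\vartheta$. The infimum of its left side over $\Alt(S)$ is at most $\E_\theta[\tau]\,\Gamma^*(\theta)$, and its right side is $(1-o(1))\log(1/\delta)$.
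\end{proof}

\subsection{Proof of Lemma~\ref{lem:basic}}
\begin{proof}
(a) All natural parameters involved lie in $[-2R,2R]$. By Taylor's theorem, \eqref{eq:kl} equals $\frac12A''(\zeta)(\eta'-\eta)^2$ for some $\zeta$ in this interval. The derivative of \eqref{eq:kl} in $\eta$ is $A''(\eta)(\eta-\eta')$, which is at most $L$ in absolute value.

(b) Each $\vartheta\in\Alt(S^*(\theta))$ has $|\eta_b(\theta-\vartheta)|\ge\Delta_k(\theta)$ for some pair $b$. By (a), uniform weights give $\Gamma^*(\theta)\ge\kappa\Delta_k(\theta)^2/(2K)$. An infimum of linear functions of $w$ is upper semicontinuous, so it attains its maximum on $\Delta_\cP$.
\end{proof}

\section{Proof of Lemma~\ref{lem:lik}}
\begin{proof}
(a) Expanding both sides with \eqref{eq:kl} shows that
\[
\ell_t(\hth_t)-\ell_t(\vartheta)=D_{N(t)}(\hth_t\|\vartheta)+\nabla\ell_t(\hth_t)^\top(\hth_t-\vartheta).
\]
The last term is nonnegative because $\hth_t$ maximizes $\ell_t$ over the convex set $\Theta$.

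(b) For each $z\in\R^n$, the process $e^{\ell_t(z)-\ell_t(\theta)}$ is a product of likelihood ratios, each with conditional mean one. By Tonelli's theorem, its average over $z\sim\mathcal N(0,\lambda^{-1}I_n)$,
\[
M_t:=\Big(\frac\lambda{2\pi}\Big)^{n/2}e^{-\ell_t(\theta)}\int_{\R^n}e^{f_t(z)}\,dz,
\qquad f_t(z):=\ell_t(z)-\frac\lambda2\|z\|_2^2,
\]
is a nonnegative $(\cF_t)$-martingale with $M_0=1$. Assumption~\ref{ass} gives $-\nabla^2f_t\preceq H:=\lambda I_n+\bar\sigma^2\mathcal L_t$ everywhere. Hence $\frac12[f_t(\hth_t+h)+f_t(\hth_t-h)]\ge f_t(\hth_t)-\frac12h^\top Hh$ for all $h$, and by convexity of the exponential,
\[
\int e^{f_t(z)}\,dz=\int\frac{e^{f_t(\hth_t+h)}+e^{f_t(\hth_t-h)}}2\,dh
\ge e^{f_t(\hth_t)}\int e^{-h^\top Hh/2}\,dh=e^{f_t(\hth_t)}\frac{(2\pi)^{n/2}}{\sqrt{\det H}}.
\]
This says that $\log(\delta M_t)\ge\ell_t(\hth_t)-\ell_t(\theta)-\beta(t,\delta)$. By Ville's inequality (Fact~\ref{fact}), with probability at least $1-\delta$ the left side is negative for all $t$.
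\end{proof}

\subsection{Proof of Corollary~\ref{cor:est}}
\begin{proof}
Work on the event of Lemma~\ref{lem:lik}(b) with $\delta=t^{-2}$. Let $1\le s\le t$, and let $a$ attain the maximum defining $\varepsilon_s$. Lemmas~\ref{lem:track}, \ref{lem:basic}(a) and~\ref{lem:lik}, followed by \eqref{eq:beta}, give
\[
\frac{s^{1-\gamma}}K\varepsilon_s^2\le(N_a(s)+K)\varepsilon_s^2
\le\frac2\kappa D_{N(s)}(\hth_s\|\theta)+16KR^2
\le\frac2\kappa\beta(s,t^{-2})+16KR^2=O(\log t).
\]
Thus $\varepsilon_s=O(s^{-(1-\gamma)/2}\sqrt{\log t})$, and $t\varepsilon_t+\sum_{s\le t}\varepsilon_s=O(t^{(1+\gamma)/2}\sqrt{\log t})=O(r(t))$.
\end{proof}

\section{Proof of Lemma~\ref{lem:couple}}
\begin{proof}
On the fixed set $\cP\times B$, let $U_s(a,b):=\Psi^{(w)}_{s,a}-\Psi^{(q)}_{s,b}$. Its increments $h_s:=U_s-U_{s-1}$ take values in $[-G,G]$. For $\mu>0$, define
\[
\Phi_s(\mu):=\frac1\mu\log\Big(\frac1{Km}\sum_{(a,b)\in\cP\times B}e^{\mu U_s(a,b)}\Big).
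\]
Then $\Phi_0=0$, and $\Phi_s$ is nondecreasing in $\mu$ by Jensen's inequality. Let $\pi_s$ be the distribution on $\cP\times B$ proportional to $e^{\mu_sU_{s-1}}$. Hoeffding's lemma (Fact~\ref{fact}) gives
\begin{equation}\label{eq:step}
\Phi_s(\mu_s)-\Phi_{s-1}(\mu_s)=\frac1{\mu_s}\log\langle\pi_s,e^{\mu_sh_s}\rangle\le\langle\pi_s,h_s\rangle+\frac{\mu_sG^2}2.
\end{equation}
If $\hat S_s=S$, then $\pi_s(a,b)=w_{s,a}q_{s,b}$, so $\langle\pi_s,h_s\rangle=0$ by \eqref{eq:cancel}. Otherwise $\langle\pi_s,h_s\rangle\le G\le G\varepsilon_s/\Delta_k$ by \eqref{eq:wrong}. Sum \eqref{eq:step} over $s\le t$ and use $\Phi_s(\mu_{s+1})\le\Phi_s(\mu_s)$ to get
\[
\Phi_t(\mu_t)\le\frac G{\Delta_k}\sum_{s\le t}\varepsilon_s+\frac{G^2}2\sum_{s\le t}s^{-\alpha}.
\]
The claim follows because $U_t(a,b)\le\Phi_t(\mu_t)+t^\alpha\log(Km)$ and $\sum_{s\le t}s^{-\alpha}\le t^{1-\alpha}/(1-\alpha)$.
\end{proof}

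\section{Proof of Proposition~\ref{prop:growth}}
\paragraph{Outline.} We bound the information gained in one round in terms of the expected increment of a score difference. We then sum over rounds and apply Lemma~\ref{lem:couple}.

\begin{proof}
For $b\in B$, let
\[
X_{s,b}:=\sum_aw^*_a\,g^{(w)}_{s,a}-g^{(q)}_{s,b}\in[-G,G],\qquad\bar X_{s,b}:=\E_\theta[X_{s,b}\mid\cF_s].
\]
With $c:=\max\{2L,(\Gamma^*+G)/\Delta_k\}$, we claim that in every round $s$,
\begin{equation}\label{eq:round}
D_{w_s}(\theta\|\vartheta)\ge\Gamma^*-\bar X_{s,b}-c\,\varepsilon_s\qquad\text{for all }\vartheta\in\Theta_b(S).
\end{equation}
If $\hat S_s\ne S$, the right side is nonpositive by \eqref{eq:wrong}. If $\hat S_s=S$, averaging \eqref{eq:grad} over $I_s$ gives
\[
\bar X_{s,b}=\sum_{b'\in B}q_{s,b'}D_{w^*}(\hth_s\|\xi_{s,b'})-D_{w_s}(\hth_s\|\xi_{s,b}).
\]
Each $\xi_{s,b'}$ lies in $\Alt(S)$, so by Lemma~\ref{lem:basic} the sum is at least $\Gamma^*-L\varepsilon_s$. Since $\xi_{s,b}$ is a minimizer, the subtracted term is at most $D_{w_s}(\hth_s\|\vartheta)\le D_{w_s}(\theta\|\vartheta)+L\varepsilon_s$. This proves \eqref{eq:round}.

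Fix $t\ge2$. The variables $\bar X_{s,b}-X_{s,b}$ are martingale differences for $(\cF_{s+1})_s$, bounded by $2G$. By Azuma's inequality (Fact~\ref{fact}), each of the $m$ bounds
\begin{equation}\label{eq:azuma}
\sum_{s\le t}\bar X_{s,b}\le\sum_{s\le t}X_{s,b}+4G\sqrt{t\log t},\qquad b\in B,
\end{equation}
fails with probability at most $t^{-2}$. So with probability at least $1-(m+1)t^{-2}$, they all hold together with the bound of Corollary~\ref{cor:est}. On this event, for all $b\in B$ and $\vartheta\in\Theta_b(S)$,
\begin{align*}
\ell_t(\hth_t)-\ell_t(\vartheta)
&\ge D_{N(t)}(\hth_t\|\vartheta)&&\text{(Lemma~\ref{lem:lik}(a))}\\
&\ge D_{N(t)}(\theta\|\vartheta)-O(r(t))&&\text{(Lemma~\ref{lem:basic}(a), Corollary~\ref{cor:est})}\\
&\ge\textstyle\sum_{s\le t}D_{w_s}(\theta\|\vartheta)-O(r(t))&&\text{(Lemma~\ref{lem:track}, $0\le d_a\le D_{\max}$)}\\
&\ge t\Gamma^*-\textstyle\sum_{s\le t}\bar X_{s,b}-O(r(t))&&\text{(by \eqref{eq:round} and Corollary~\ref{cor:est})}\\
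&\ge t\Gamma^*-\textstyle\sum_aw^*_a\big(\Psi^{(w)}_{t,a}-\Psi^{(q)}_{t,b}\big)-O(r(t))&&\text{(by \eqref{eq:azuma})}\\
&\ge t\Gamma^*-O(r(t))&&\text{(Lemma~\ref{lem:couple}, Corollary~\ref{cor:est}).}
\end{align*}
Here we used that $t^{1-\gamma}$, $\sqrt{t\log t}$, $t^\alpha$ and $t^{1-\alpha}$ are all $O(r(t))$. If $\hat S_t=S$, minimizing over $b$ and $\vartheta$ gives $Z(t)\ge t\Gamma^*-O(r(t))$. If $\hat S_t\ne S$, the same bound holds because $Z(t)\ge0$ and $t\le t\varepsilon_t/\Delta_k=O(r(t))$.
\end{proof}

\section{Proof of Theorem~\ref{thm:main}}
\begin{proof}
By \eqref{eq:beta} and Proposition~\ref{prop:growth}, there is a constant $C'$ such that $\Prob_\theta(\tau_\delta>t)\le(m+1)t^{-2}$ for every $t\ge2$ satisfying
\begin{equation}\label{eq:cross}
t\Gamma^*-C'r(t)\ge\log(1/\delta).
\end{equation}
Let $t_\delta$ be the largest positive integer violating \eqref{eq:cross}, or $1$ if there is none. It is finite because $\Gamma^*>0$ and $r(t)=o(t)$. For every $\delta\in(0,1)$,
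\begin{equation}\label{eq:mean}
\E_\theta[\tau_\delta]=\sum_{t\ge0}\Prob_\theta(\tau_\delta>t)\le t_\delta+1+(m+1)\sum_{t\ge2}t^{-2}\le t_\delta+m+2.
\end{equation}

In particular, $\tau_\delta$ is almost surely finite. If the algorithm halts at time $t$ with $\hat S_t\ne S$, then $\theta\in\Alt(\hat S_t)$ by \eqref{eq:wrong}, so $\ell_t(\hth_t)-\ell_t(\theta)\ge Z(t)\ge\beta(t,\delta)$. By Lemma~\ref{lem:lik}(b), the probability that this happens at some $t$ is at most $\delta$. Since $\theta\in\Theta^{\rm gap}$ was arbitrary, the algorithm is $\delta$-correct.

As $\delta\to0$, we have $t_\delta\to\infty$ and $t_\delta\Gamma^*<\log(1/\delta)+C'r(t_\delta)$. Because $r(t)=o(t)$, this gives $t_\delta=O(\log(1/\delta))$. Substituting that bound into $r(t_\delta)$ gives
\[
t_\delta\le\frac{\log(1/\delta)}{\Gamma^*}+O\big(r(\log(1/\delta))\big).
\]
With \eqref{eq:mean}, this proves \eqref{eq:rate}. Theorem~\ref{thm:lower} supplies the matching lower limit.
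\end{proof}

\section{Auxiliary Lemmas}
The following is the tracking bound of \citet{gk}, in the form used above.

\begin{lemma}[Tracking]\label{lem:track}
For all $a\in\cP$ and $t\ge1$,
\[
N_a(t)+K\ge P_a(t)\ge\max\Big\{\frac{t^{1-\gamma}}K,\ \sum_{s\le t}w_{s,a}-\frac{t^{1-\gamma}}{1-\gamma}\Big\}.
\]
\end{lemma}
\begin{proof}
The numbers $P_a(t)-N_a(t-1)$ sum to one, so the selected pair has $N_{a_t}(t-1)<P_{a_t}(t)$. Each $P_a$ is nondecreasing, so by induction $N_a(t)-P_a(t)\le1$ for all $a$. These $K$ differences sum to zero, hence each is at least $-K$. For the second inequality, the increment of $P_a$ in round $s\le t$ is at least $t^{-\gamma}/K$ and at least $w_{s,a}-s^{-\gamma}$, and $\sum_{s\le t}s^{-\gamma}\le t^{1-\gamma}/(1-\gamma)$.
\end{proof}

\begin{fact}[Classical inequalities]\label{fact}\leavevmode
\begin{enumerate}
\item[\textup{(a)}] \textup{\citep{ville}} If $(M_t)$ is a nonnegative martingale with $M_0=1$, then $\Prob(\exists t:M_t\ge1/\delta)\le\delta$ for all $\delta\in(0,1)$.
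\item[\textup{(b)}] \textup{\citep{hoeffding}} If $|X|\le G$, then $\log\E[e^{\mu X}]\le\mu\E[X]+\mu^2G^2/2$ for all $\mu\in\R$.
\item[\textup{(c)}] \textup{\citep{azuma}} If $V_1,\dots,V_t$ are martingale differences with $|V_s|\le v$, then $\Prob(\sum_{s\le t}V_s\ge x)\le e^{-x^2/(2tv^2)}$ for all $x>0$.
\end{enumerate}
\end{fact}

\end{document}
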